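\documentclass{amsart}
\usepackage{amssymb}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\newcommand{\inv}{^{-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sig}{\Sigma}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Grassmannian Estimation by Monotone Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Auderset, Mazza and Ruh characterized the probability measures on a real or complex Grassmannian $\Gr(m,r)$ that have a unique maximum likelihood estimate in the matrix angular Gaussian model. We give a short, self-contained proof of their criterion, valid for all Borel probability measures. It rests on one increasing sequence of matrices. After normalization, each cluster point of this sequence either solves the likelihood equation or has for its range a subspace violating the criterion. The proof uses no geodesics, no flags, no estimate of the likelihood at infinity and no differentiation. We also give a short derivation of the sample size bound $n>m^2/(r(m-r))$.
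\end{abstract}
\maketitle

\section{Introduction}

In signal processing, machine learning and dimension reduction, an observation is often a linear subspace rather than a vector (see the references in \cite{cm}). The sample space is then the Grassmann manifold $\Gr(m,r)$ of $r$-dimensional subspaces of $\R^m$ or $\C^m$. A basic model for such data is the span of $r$ independent centered normal vectors with unknown covariance matrix $\sig$ \cite{chikuse}, and one wants to know when maximum likelihood determines $\sig$ up to a factor.

For $r=1$ the data are axes, and the estimate is Tyler's scatter matrix \cite{tyler}. It exists and is unique exactly when no proper subspace carries too much of the data; see \cite{kent}, \cite{amr05} and the survey \cite{dps}.

For general $r$, the criterion was given by Auderset, Mazza and Ruh \cite{amr}; it is Theorem~\ref{main} below. They view the negative log-likelihood as an average of Busemann functions on a symmetric space, and appeal to the stability theory of Kapovich, Leeb and Millson \cite{klm}. Ciobotaru and Mazza \cite{cm} treat the real case in detail, through the Riemannian Hessian, geodesic convexity and geodesic coercivity. A general framework of the same kind is developed in \cite{bg} and \cite{bz}. For finitely supported measures in the real case, the criterion says that a certain Brascamp--Lieb datum is simple, so that existence also follows from the determinant estimate of Bennett, Carbery, Christ and Tao \cite[Proposition~5.2]{bcct}. All these arguments obtain existence by controlling the likelihood as $\sig$ degenerates. As the eigenvalues of $\sig$ may separate at different rates, this involves a whole flag of subspaces, and then a convexity or compactness argument to make the control uniform.

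We will show that this analysis can be dispensed with. The likelihood equation has the form $\Phi(\sig)=\sig$, where $\Phi$ preserves the order of matrices. Hence the sequence
\[
\sig_1=I,\qquad \sig_{k+1}=I+\Phi(\sig_k)
\]
increases, and a trace identity forces it to be unbounded. The added term $I$ therefore disappears upon normalization. Applying the criterion to a single subspace, the range of a normalized limit, shows that this limit is invertible and solves the equation. Optimality, uniqueness and the converse take a few lines each. Apart from elementary linear algebra and the extraction of convergent subsequences, we need only Fatou's lemma and the strict convexity of the exponential function.

The ingredients have a history. For $r=1$, the iteration of $\Phi$ and the study of its possibly singular limits go back to \cite{tyler} and \cite{kent}; see \cite{lz} for recent results. Multiples of the identity are added to this iteration in \cite{cwh} and \cite{pcq}. The second of these papers also uses the trace identity and lets the added term tend to zero, though its existence proof is by coercivity. Closest to our construction is the work of Weber and Sra \cite{ws} on computing Brascamp--Lieb constants. They study the order-preserving maps $\Phi$ and $\mu I+\Phi$, written in the variable $\sig\inv$, but take the existence of a fixed point of $\Phi$ from \cite{bcct}. Producing an eigenvector by perturbing a monotone homogeneous map is a standard device of nonlinear Perron--Frobenius theory \cite{ln}. The determinant inequality that we use for uniqueness is classical; an operator version is applied to Gaussian extremizers in \cite{ammari}. Our contribution is to use the \emph{divergent} increasing sequence, together with a rank bound on its normalized limit, as the entire existence proof.

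Section~\ref{model} describes the model. Section~\ref{criterion} states the criterion and illustrates it, and Section~\ref{equation} proves it. The last two sections are complements. Section~\ref{size} recovers the sample size bound of \cite{amr} without linear programming, and Section~\ref{algorithm} reads the existence proof as an algorithm.

\section{The statistical model}\label{model}

\subsection{Distributions of random subspaces}

Throughout, $\F$ is $\R$ or $\C$, $0<r<m$, and $A^*$ is the conjugate transpose of $A$. For self-adjoint matrices, $A\le B$ means that $B-A$ is positive semidefinite, and $A>0$ that $A$ is positive definite. The orthogonal projector onto a subspace $V$ of $\F^m$ is written $\pi_V$. Whenever $U\in\Gr(m,r)$ and $X$ occur together, $X$ is an $m\times r$ matrix whose columns form a basis of $U$. Integrals with respect to $P$ are taken over $U\in\Gr(m,r)$.

For $\sig>0$ of determinant $1$, let $\G_\sig$ be the law of the range of a random matrix $Y\in\F^{m\times r}$ with density proportional to $\exp(-\tr(Y^*\sig\inv Y)/2)$. With $\beta=\dim_\R\F$, one has (\cite{chikuse}, \cite{amr})
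\begin{equation}\label{density}
\frac{d\G_\sig}{d\G_I}(U)=\left(\frac{\det(X^*X)}{\det(X^*\sig\inv X)}\right)^{\beta m/2}.
\end{equation}
Indeed, almost every $Y$ can be written as $XG$ with $X=\binom{I}{Z}$ and $G\in\F^{r\times r}$ invertible, and $dY=|\det G|^{\beta(m-r)}dZ\,dG$. Substituting $G=(X^*\sig\inv X)^{-1/2}G'$ and integrating over $G'$ shows that the density of $Z$ is $\det(X^*\sig\inv X)^{-\beta m/2}$ times a constant independent of $\sig$.

\subsection{Maximum likelihood estimates}

Fix a Borel probability measure $P$ on $\Gr(m,r)$. Following \cite{amr}, we call \emph{Grassmannian estimate} (GE) of $P$ any maximizer of $\int\log(d\G_\sig/d\G_I)\,dP$ among the matrices $\sig>0$ of determinant $1$. The GEs of a sample are those of its empirical measure.

To be rid of the constraint on the determinant, put
\begin{equation}\label{ell}
\ell_P(\sig)=\int\log\frac{\det(X^*\sig\inv X)}{\det(X^*X)}\,dP+\frac rm\log\det\sig
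\qquad(\sig>0).
\end{equation}
Then $\ell_P(I)=0$, and $\ell_P(t\sig)=\ell_P(\sig)$ for $t>0$. By \eqref{density}, \emph{the minimizers of $\ell_P$ are exactly the positive multiples of the GEs of $P$.}

\section{The existence and uniqueness criterion}\label{criterion}

\begin{theorem}[Auderset, Mazza and Ruh]\label{main}
Let $\F=\R$ or $\C$, and let $P$ be any Borel probability measure on $\Gr(m,r)$. For $P$ to have exactly one GE, it is necessary and sufficient that
\begin{equation}\label{cond}
\int\dim(U\cap V)\,dP<\frac rm\dim V
\qquad\text{for every subspace $V$ with $0\ne V\ne\F^m$.}
\end{equation}
\end{theorem}

The integrand is upper semicontinuous in $U$, hence measurable. For samples, the theorem reads as follows.

\begin{corollary}\label{sample}
A sample $U_1,\dots,U_n$ fails to have exactly one GE if and only if $\sum_k\dim(U_k\cap V)\ge nrs/m$ for some subspace $V$ of some dimension $0<s<m$.
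\end{corollary}

Before turning to the proof, we recall from \cite{amr} what the condition means in two cases.

\begin{example}
For $r=1$, condition \eqref{cond} requires that $P\{U\subseteq V\}<\dim V/m$. A sample of $n$ axes in general position satisfies it exactly when $n>m$.
\end{example}

\begin{example}
Take $n\ge3$ pairwise skew lines in projective $3$-space, regarded as points of $\Gr(4,2)$. The sum in Corollary~\ref{sample} is at most $1<n/2$ if $s=1$, and at most $n+1<3n/2$ if $s=3$. If $s=2$, it equals $2<n$ when $V$ belongs to the sample, and otherwise it counts the sample lines meeting the line $V$. So \emph{there is exactly one GE if and only if the lines have no common transversal.}
\end{example}

\section{Solving the likelihood equation}\label{equation}

For $\sig>0$, define
\[
\phi_U(\sig)=X(X^*\sig\inv X)\inv X^*,\qquad
\Phi(\sig)=\frac mr\int\phi_U(\sig)\,dP .
\]
The matrix $\phi_U(\sig)$ is known as the shorted operator of $\sig$ to $U$ \cite{anderson}. Since $\sig^{-1/2}\phi_U(\sig)\sig^{-1/2}$ is the orthogonal projector onto the $r$-dimensional space $\sig^{-1/2}U$, the choice of $X$ is immaterial, and
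\begin{gather}
0\le\phi_U(\sig)\le\sig,\qquad \ran\phi_U(\sig)=U,\label{short}\\
\tr\bigl(\sig\inv\Phi(\sig)\bigr)=m.\label{trace}
\end{gather}
The map $\Phi$ is continuous, by \eqref{short} and dominated convergence, and $\Phi(t\sig)=t\Phi(\sig)$ for $t>0$. Moreover, \emph{$\Phi$ preserves the order}, because inversion reverses the order of positive definite matrices and $\phi_U$ involves two inversions. The \emph{likelihood equation} is
\begin{equation}\label{likelihood}
\Phi(\sig)=\sig.
\end{equation}

We shall use one change of coordinates. Let $A$ be invertible, and replace $X$ by $AX$, $\sig$ by $A\sig A^*$, and $P$ by its image under $U\mapsto AU$. The matrix $X^*\sig\inv X$ is unchanged. Hence $\Phi(\sig)$ becomes $A\Phi(\sig)A^*$, and \eqref{ell} changes by a constant independent of $\sig$. Condition \eqref{cond} is also unaffected. Thus \emph{any given solution of \eqref{likelihood}, or any given minimizer of $\ell_P$, may be assumed to be $I$.}

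Now set
\begin{equation}\label{iteration}
\sig_1=I,\qquad\sig_{k+1}=I+\Phi(\sig_k),\qquad t_k=\tr\sig_k,\qquad S_k=\sig_k/t_k.
\end{equation}
The $S_k$ lie in the compact set of positive semidefinite matrices of trace $1$, so they have a cluster point, and no cluster point is zero.

\begin{proposition}\label{existence}
Let $S$ be a cluster point of $(S_k)$, and let $V$ be its range. Then
\begin{equation}\label{violate}
\int\dim(U\cap V)\,dP\ge\frac rm\dim V.
\end{equation}
If $V=\F^m$, then $S$ solves the likelihood equation.
\end{proposition}

\begin{proof}
As $\sig_1\le\sig_2$ and $\Phi$ preserves the order, the sequence $(\sig_k)$ increases. If it were bounded, it would converge to some $\sig\ge I$ with $\sig=I+\Phi(\sig)$, and \eqref{trace} would give $m=\tr\sig\inv+m$, which is absurd. So $t_k\to\infty$. Dividing $\sig_k\le\sig_{k+1}$ by $t_k$, we get
\begin{equation}\label{sub}
S_k\le I/t_k+\Phi(S_k).
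\end{equation}

From now on, $k$ runs through a subsequence along which $S_k\to S$. Let $R$ be the self-adjoint matrix equal to $(S|_V)^{-1/2}$ on $V$ and to $0$ on $V^\perp$, so that $RSR=\pi_V$. Fix $U$, and let $B$ be any cluster point of the bounded sequence $\phi_U(S_k)$. By \eqref{short}, we have $\ran B\subseteq U$ and $0\le B\le S$. These inequalities force $B$ to vanish on $\ker S$, so $\ran B\subseteq V$ as well. Thus $RBR$ has rank at most $\dim(U\cap V)$, and its eigenvalues are at most $1$ because $RBR\le\pi_V$. Its trace is therefore at most $\dim(U\cap V)$, and since $B$ was arbitrary,
\[
\limsup_k\,\tr\bigl(R\phi_U(S_k)R\bigr)\le\dim(U\cap V).
\]
The traces on the left are bounded above by the constant $\tr R^2$, because $\phi_U(S_k)\le S_k\le I$. So \eqref{sub} and Fatou's lemma yield
\[
\dim V=\lim_k\,\tr(RS_kR)\le\limsup_k\,\tr\bigl(R\Phi(S_k)R\bigr)\le\frac mr\int\dim(U\cap V)\,dP,
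\]
which is \eqref{violate}.

If $V=\F^m$, then $S>0$, and \eqref{sub} gives $S\le\Phi(S)$ in the limit. The matrix $S^{-1/2}(\Phi(S)-S)S^{-1/2}$ is then positive semidefinite, and has trace zero by \eqref{trace}. Hence it vanishes.
\end{proof}

\begin{proposition}\label{optimal}
Every solution of the likelihood equation minimizes $\ell_P$. Under condition \eqref{cond}, its positive multiples are the only minimizers.
\end{proposition}

\begin{proof}
We may assume that the solution is $I$, that is, $\int\pi_U\,dP=\frac rmI$. Write an arbitrary positive definite matrix as $e^{-H}$ with $H$ self-adjoint, and take each $X$ with orthonormal columns. Then $\pi_U=XX^*$ and $\frac rm\tr H=\int\tr(X^*HX)\,dP$, so that
\[
\ell_P(e^{-H})=\int\bigl[\log\det(X^*e^HX)-\tr(X^*HX)\bigr]\,dP .
\]
The integrand is a continuous function of $U$, independent of the orthonormal basis $X=(x_1,\dots,x_r)$. To evaluate it at a given $U$, choose the basis so that $X^*e^HX$ is diagonal. The integrand becomes
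\[
\sum_{j=1}^r\bigl[\log(x_j^*e^Hx_j)-x_j^*Hx_j\bigr].
\]
The $j$th term equals $\log\sum_ip_ie^{h_i}-\sum_ip_ih_i$, where the $h_i$ are the distinct eigenvalues of $H$, and the $p_i$, which add up to $1$, are the squared lengths of the components of $x_j$ in the eigenspaces. By strict convexity of the exponential, this term is nonnegative, and vanishes only if $x_j$ is an eigenvector of $H$. In particular, $\ell_P(e^{-H})\ge0=\ell_P(I)$.

Suppose that equality holds for some $H$ which is not a multiple of $I$, and let $V$ be an eigenspace of $H$, so that $0\ne V\ne\F^m$. Then $P$-almost every $U$ has a basis of eigenvectors of $H$, each of which lies in $V$ or in $V^\perp$. Hence
\[
\int\dim(U\cap V)\,dP+\int\dim(U\cap V^\perp)\,dP=r=\frac rm\dim V+\frac rm\dim V^\perp,
\]
and \eqref{cond} fails for $V$ or for $V^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume \eqref{cond}. The nonzero subspace $V$ of Proposition~\ref{existence} must then be $\F^m$, so the likelihood equation has a solution. By Proposition~\ref{optimal}, there is exactly one GE.

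Conversely, suppose that there is exactly one GE; we may assume that it is $I$. Let $0\ne V\ne\F^m$, and compare $I$ with $\sig=I+\pi_V$. This matrix is not a multiple of $I$, and $\det\sig=2^{\dim V}$. If $X$ has orthonormal columns, then $X^*\sig\inv X\le I$, and $X^*\sig\inv Xa=a/2$ whenever $Xa\in V$. Hence $\det(X^*\sig\inv X)\le2^{-\dim(U\cap V)}$, and
\[
0=\ell_P(I)<\ell_P(\sig)\le\Bigl(\frac rm\dim V-\int\dim(U\cap V)\,dP\Bigr)\log2 .
\]
This is \eqref{cond}.
\end{proof}

\section{The sample size bound}\label{size}

The following consequence of the criterion is obtained in \cite{amr} from a dimension count and a linear program. We keep the dimension count, and replace the linear program by the convexity of a quadratic polynomial. Null sets refer to the measure $\G_I^{\otimes n}$.

\begin{theorem}[Auderset, Mazza and Ruh]\label{bound}
Let $\F=\R$ or $\C$. If $nr(m-r)>m^2$, then every sample outside a null subset of $\Gr(m,r)^n$ has exactly one GE.
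\end{theorem}

\begin{proof}
By Corollary~\ref{sample}, an exceptional sample admits a subspace $V$ of dimension $0<s<m$ for which the integers $d_k=\dim(U_k\cap V)$ have mean $\bar d\ge rs/m$. Only finitely many lists $(s,d_1,\dots,d_n)$ can occur, so we may fix one of them.

Let $M$ be the set of tuples $(V,W_1,\dots,W_n,U_1,\dots,U_n)$ of subspaces with $\dim V=s$, $\dim W_k=d_k$, $\dim U_k=r$ and $W_k\subseteq U_k\cap V$. The samples in question lie in the image of the projection $M\to\Gr(m,r)^n$. Choosing first $V$, then $W_k\subseteq V$, and then $U_k/W_k\subseteq\F^m/W_k$ exhibits $M$ as an iterated bundle of Grassmannians. So $M$ is a compact manifold, whose dimension over $\F$ is
\[
s(m-s)+\sum_k\bigl[d_k(s-d_k)+(r-d_k)(m-r)\bigr]
=nr(m-r)+s(m-s)-\sum_kq(d_k),
\]
where $q(d)=d(d+m-r-s)$. At $d=rs/m$, the two factors of $q$ take the positive values $rs/m$ and $(m-r)(m-s)/m$, so $q$ increases from this point on. Since $q$ is convex,
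\[
\sum_kq(d_k)\ge nq(\bar d)\ge nq\Bigl(\frac{rs}m\Bigr)=\frac{nr(m-r)}{m^2}\,s(m-s)>s(m-s).
\]
Thus $M$ has smaller dimension than $\Gr(m,r)^n$, and its image under the smooth projection is a null set.
\end{proof}

\section{A convergent algorithm}\label{algorithm}

For a sample $U_1,\dots,U_n$ with basis matrices $X_1,\dots,X_n$, the recursion \eqref{iteration} is
\[
\sig_{k+1}=I+\frac m{nr}\sum_{i=1}^nX_i(X_i^*\sig_k\inv X_i)\inv X_i^* .
\]
It has no step size or other parameter to tune. Its convergence after normalization comes with the proof above, although we make no claim about its speed.

\begin{corollary}
If $P$ has exactly one GE, then $\sig_k/(\det\sig_k)^{1/m}$ converges to it.
\end{corollary}

\begin{proof}
Condition \eqref{cond} holds by Theorem~\ref{main}. By Propositions~\ref{existence} and~\ref{optimal}, every cluster point of the bounded sequence $(S_k)$ is the unique minimizer of $\ell_P$ of trace $1$. So $S_k$ converges to this positive definite matrix, and it remains to rescale.
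\end{proof}

When \eqref{cond} fails, each cluster point of $(S_k)$ is still either a multiple of a GE or a singular matrix whose range violates \eqref{cond}. Both cases occur. Let $m=2$ and $r=1$, and give the coordinate axes the masses $p$ and $1-p$. Then $\sig_k=\diag(a_k,b_k)$, with $a_{k+1}=1+2pa_k$ and $b_{k+1}=1+2(1-p)b_k$. For $p>1/2$, the matrices $S_k$ tend to the projector onto the heavier axis. For $p=1/2$ they all equal $I/2$, while every positive definite diagonal matrix solves the likelihood equation.

\end{document}
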